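\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sz}{\operatorname{Sz}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Limits to the regularization of convex functions]{Limits to the uniform regularization of convex functions on Hilbert and Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that on every infinite-dimensional Hilbert space there is a Lipschitz convex function at infinite uniform distance from all $C^2$ convex functions. This answers questions of Azagra and of Azagra and Mudarra. Uniform approximation of all Lipschitz convex functions by $C^3$ convex functions fails on every infinite-dimensional Banach space not containing $c_0$. On a separable space, such approximation of class $C^k$, $k\geq 2$, forces a power bound on the Szlenk index. On the other hand, approximation of class $C^2$ is possible on $\ell_p$ for $2<p<\infty$, and of class $C^\infty$ on $c_0$. This determines the best order of smoothness for $\ell_p$ and $L_p[0,1]$, $1\leq p<\infty$, and for all separable $C(K)$ spaces. We give an application to convex bodies in Cartan-Hadamard manifolds that contain an infinite-dimensional flat.
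\end{abstract}

\maketitle

\section{Introduction and main results}

A convex function on $\R^n$ can be made as smooth as one likes, without losing convexity, by a uniformly small perturbation \cite{A}. In infinite dimensions the standard way of regularizing a convex function $f$ is the inf-convolution
$$
f_\lambda(x)=\inf_y\Big\{f(y)+\frac{1}{2\lambda}d(x,y)^2\Big\}.
$$
On a Hilbert space $f_\lambda$ is convex and has a Lipschitz derivative, and if $f$ is Lipschitz then $f_\lambda\to f$ uniformly on the whole space as $\lambda\to 0$. Azagra and Ferrera \cite{AF} proved that $f_\lambda$ is convex and $C^1$ on every Cartan-Hadamard manifold, of finite or infinite dimension. They deduced that a $C^1$ smooth convex body can be placed between any closed convex set, bounded or not, and any of its uniform neighborhoods.

This paper is about whether the low order of smoothness in these results is a defect of the method or a feature of infinite-dimensional convexity. Azagra asked in \cite[Section 1]{A} whether every convex function on the separable Hilbert space which is bounded on bounded sets can be uniformly approximated by $C^2$ convex functions. Azagra and Mudarra \cite{AM} reduced the question to Lipschitz functions. They then asked \cite[Open Problem 1.4]{AM} whether every Lipschitz convex function on a Hilbert space (respectively, on a Banach space with a $C^k$ norm) is a uniform limit of $C^\infty$ (respectively, $C^k$) convex functions.

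Let us recall why a positive answer could be expected. If one gives up convexity, every Lipschitz function on $\ell_2$ is a uniform limit of real analytic Lipschitz functions \cite{AFK}. If one keeps convexity but works on a bounded set, the answer is again positive. Deville, Fonf and H\'ajek \cite{DFH} approximated all equivalent norms on $\ell_2$ by analytic norms, and H\'ajek and Talponen \cite{HT} obtained $C^k$ approximations in every separable space with a $C^k$ norm; see \cite[Section 1]{AM} for the passage to convex functions. The classical obstructions in Hilbert space, due to Nemirovskii and Semenov \cite{NS} and to Wells \cite{W}, concern functions whose second derivative is uniformly continuous, and do not exclude $C^2$ approximation.

We will see that the answer is negative. After collecting some general facts in Section 2, we prove the following in Section 3 (see Theorem \ref{hilbert} below).

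\smallskip

{\em In every infinite-dimensional Hilbert space $H$ there is a closed convex cone $C$ such that $\sup_H|g-d(\cdot,C)|=\infty$ for every twice Fr\'echet differentiable convex function $g:H\to\R$.}

\smallskip

So the $C^{1,1}$ regularity of inf-convolution cannot be raised to $C^2$ by any method of uniform convex approximation. The proof is short, and the rest of the paper examines what happens in other spaces. Let us say that a Banach space $X$ has {\em property $(A_k)$} if every Lipschitz convex function on $X$ is a uniform limit, on all of $X$, of $C^k$ convex functions. In Sections 4 and 5 we find two obstructions, which apply no matter how smooth the norm is (see Theorems \ref{third} and \ref{szlenk}).

\smallskip

{\em If $X$ has $(A_3)$, then every infinite-dimensional closed subspace of every quotient of $X$ contains a copy of $c_0$. In particular, no infinite-dimensional reflexive space has $(A_3)$.}

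\smallskip

{\em If $X$ is separable and has $(A_k)$, $2\leq k<\infty$, then its Szlenk index satisfies $\Sz(X,\eps)=O(\eps^{-q})$ as $\eps\to0$, for every $q>k/(k-1)$.}

\smallskip

In Section 6 we use inf-convolutions with other kernels to show that, in the first of these two statements, the number $3$ cannot be lowered and the exception of $c_0$ is a real one (see Theorems \ref{lp} and \ref{c0}).

\smallskip

{\em The spaces $\ell_p$, $2<p<\infty$, have $(A_2)$. The space $c_0$ and its closed subspaces have $(A_\infty)$.}

\smallskip

As far as we know, these are the first infinite-dimensional spaces shown to have $(A_2)$. In Section 7 we combine our results with the known case $k=1$ and obtain the best order of smoothness for the classical separable spaces (see Corollary \ref{table}). Here $K$ is an infinite compact metric space, and its height is that of Cantor and Bendixson.

\medskip

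\begin{center}
\begin{tabular}{l|c}
Space & Largest $k$ with $(A_k)$\\ \hline
$\ell_1$; \ $L_1[0,1]$; \ $C(K)$, $K$ uncountable & none\\
$\ell_p$, $1<p\leq 2$; \ $L_p[0,1]$, $1<p<\infty$ & $1$\\
$C(K)$, $K$ countable of infinite height & $1$\\
$\ell_p$, $2<p<\infty$ & $2$\\
$c_0$; \ $C(K)$, $K$ of finite height & $\infty$
\end{tabular}
\end{center}

\medskip

For instance $L_4[0,1]$, $\ell_4$ and $c_0$ all have equivalent $C^\infty$ norms, and their best orders are $1$, $2$ and $\infty$. Finally, we return to the setting of \cite{AF} and show that the approximation of closed convex sets by $C^1$ convex bodies cannot be improved to $C^2$ in any Cartan-Hadamard manifold containing an infinite-dimensional flat (see Corollary \ref{manifolds}).

\section{General properties}

All Banach spaces are real, derivatives are taken in the sense of Fr\'echet, and a copy of a space means an isomorphic copy.

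\begin{defn}
{\em Let $k\in\{1,2,\dots,\infty\}$. A Banach space $X$ has property $(A_k)$ if for every Lipschitz convex $f:X\to\R$ and every $\eps>0$ there is a convex $g\in C^k(X)$ with $|f-g|\leq\eps$ on $X$.}
\end{defn}

This property does not depend on the choice of an equivalent norm. The following is known \cite[Theorem 1.2 and Corollary 1.3]{AM}.

\begin{thm}[Azagra and Mudarra]\label{AMthm}
If $X$ has $(A_k)$, then every continuous convex function on an open convex set $U\subseteq X$ is a uniform limit on $U$ of $C^k$ convex functions. A separable space $X$ has $(A_1)$ if and only if $X^*$ is separable.
\end{thm}

All our obstructions start from the next observation, which has no counterpart for approximation on bounded sets.

\begin{lem}[Monotonicity]\label{mono}
Let $f,g:X\to\R$ be convex, with $g-f$ bounded above. Let $v\in X$ be such that $f(x-tv)\leq f(x)$ for all $x\in X$ and $t\geq0$. Then $g(x-tv)\leq g(x)$ for all $x\in X$ and $t\geq 0$.
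\end{lem}

\begin{proof}
If $g\leq f+c$ and $0<s<1$, then
$$
g(x-tv)\leq(1-s)g(x)+s\,g(x-tv/s)\leq(1-s)g(x)+s(f(x)+c).
$$
Now let $s\to0$.
\end{proof}

\begin{prop}[Heredity]\label{heredity}
Property $(A_k)$ passes to closed subspaces and to quotients.
\end{prop}

\begin{proof}
Let $X$ have $(A_k)$ and let $Y$ be a closed subspace. An $L$-Lipschitz convex function $f$ on $Y$ has the Lipschitz convex extension $x\mapsto\inf_{y\in Y}\{f(y)+L\|x-y\|\}$. It suffices to approximate this extension and restrict to $Y$.

Now let $\pi:X\to X/Y$ be the quotient map, let $f$ be Lipschitz and convex on $X/Y$, and take a convex $g\in C^k(X)$ with $|g-f\circ\pi|\leq\eps$. By Lemma \ref{mono}, applied to all $v\in Y$, we have $g=\tilde g\circ\pi$, where $\tilde g$ is convex and $|\tilde g-f|\leq\eps$. Each derivative $D^ig(x)$ depends only on $\pi x$ and vanishes when one of its arguments lies in $Y$, so it induces an $i$-linear form of the same norm on $X/Y$. Every $z\in X/Y$ has a lifting of norm at most $2\|z\|$. Hence the estimates expressing that $D^ig$ is continuous and is the derivative of $D^{i-1}g$ pass to the quotient, and $\tilde g\in C^k(X/Y)$.
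\end{proof}

We will also need a form of the gluing technique of \cite{A, AM}. We include the argument.

\begin{lem}[Gluing]\label{gluing}
Let $F:X\to\R$ be convex, and let $V_1\subseteq V_2\subseteq\cdots$ be open sets covering $X$. Suppose that for all $j$ and $\eta>0$ there is a convex $h\in C^\infty(X)$ with $h\leq F$ on $X$ and $h\geq F-\eta$ on $V_j$. Then $F$ is a uniform limit of $C^\infty$ convex functions.
\end{lem}

\begin{proof}
For $\eta>0$ let $M_\eta(a,b)=\frac12(a+b+\theta(a-b))$, where $\theta$ is $C^\infty$, even and convex, and $\theta(s)=|s|$ for $|s|\geq\eta$. Then $M_\eta$ is convex and nondecreasing in each variable, $\max\leq M_\eta\leq\max+\eta$, and $M_\eta(a,b)=\max\{a,b\}$ if $|a-b|\geq\eta$.

Given $\eps>0$, put $\eps_j=4^{-j}\eps$. Choose $C^\infty$ convex functions $h_j$ with $h_j\leq F+2\eps_j$ on $X$ and $h_j\geq F+\eps_j$ on $V_j$. Set $g_1=h_1$ and $g_{j+1}=M_{\eps_{j+1}}(g_j,h_{j+1})$. On $V_j$ we have $g_j\geq h_j\geq h_{j+1}+2\eps_{j+1}$, so $g_{j+1}=g_j$ there. Thus $g=\lim g_j$ is $C^\infty$ and convex, and $F\leq g\leq F+2\eps_1+\sum_{j\geq2}\eps_j\leq F+\eps$.
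\end{proof}

\section{Convex functions on the Hilbert space}

Let $(e_n)$ be an infinite orthonormal sequence in a Hilbert space $H$, and put
\begin{equation}\label{example}
P=\Big\{\sum_n a_ne_n:\ a_n\geq0,\ \sum_n a_n^2<\infty\Big\},\qquad f(x)=d(x,-P).
\end{equation}
The function $f$ is convex and $1$-Lipschitz, and $f(x)=\|x\|$ for $x\in P$. The same cone underlies the example of Wells \cite{W}, and the idea of advancing by small steps along remote coordinates goes back to Kurzweil \cite{K}. Here monotonicity allows us to do without any uniform control of the second derivative.

\begin{thm}\label{hilbert}
Let $g:H\to\R$ be convex and twice differentiable, with $g-f$ bounded above. Then
\begin{equation}\label{flatcone}
\inf\{g(x):x\in P,\ \|x\|=R\}=g(0)\quad\text{for every }R>0.
\end{equation}
In particular $g-f$ is not bounded below, and $H$ does not have $(A_2)$.
\end{thm}

\begin{proof}
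For $v\in P$ we have $-P-v\subseteq-P$, so $f(x-v)\leq f(x)$. By Lemma \ref{mono}, $g(x-v)\leq g(x)$ for all $x\in H$ and $v\in P$. In particular $g\geq g(0)$ on $P$.

Fix $\eps>0$ and $x\in H$. The quadratic terms of the Taylor expansions of $g(x+h)$ and $g(x-h)$ are equal. Hence, for every sufficiently small $t>0$ and all $n$,
$$
g(x+te_n)\leq g(x-te_n)+2t\,Dg(x)e_n+\frac{\eps}{2}t^2\leq g(x)+2t\,Dg(x)e_n+\frac{\eps}{2}t^2 .
$$
Since $Dg(x)e_n\to0$, for every such $t$ there is an $n$ with
\begin{equation}\label{step}
g(x+te_n)\leq g(x)+\eps t^2 .
\end{equation}

Consider the closed set
$$
S=\{x\in P:\ \|x\|\leq R,\ g(x)\leq g(0)+\eps\|x\|^2\},
$$
which contains $0$, and order it by $x\leq y$ if $y-x\in P$. If $x\leq y$ then $\|y-x\|^2\leq\|y\|^2-\|x\|^2$. So every nonempty chain in $S$ is a Cauchy net, and its limit is an upper bound in $S$. By Zorn's lemma $S$ has a maximal element $x$.

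Suppose that $\|x\|<R$, and choose $0<t<R-\|x\|$ and $n$ satisfying \eqref{step}. As $\|x+te_n\|^2\geq\|x\|^2+t^2$, we get $x+te_n\in S$, contrary to maximality. Therefore $\|x\|=R$ and $g(x)\leq g(0)+\eps R^2$. This proves \eqref{flatcone}. Since $f=R$ on $\{x\in P:\|x\|=R\}$, we have $\inf(g-f)\leq g(0)-R$ for all $R$.
\end{proof}

\begin{rem}
{\em Open Problem 1.5 of \cite{AM} asks only for a smooth convex $g$ with $g\leq f$ on $H$ and $g\geq f-\eps$ on a given bounded convex set. Theorem \ref{hilbert} shows that every $C^2$ convex $g\leq f$ satisfies $\sup_{\|x\|\leq R}(f-g)\geq R$. Thus no such $g$ approximates $f$ on this ball better than the zero function does.}
\end{rem}

\section{Third derivatives and copies of $c_0$}

We now show that a space with $(A_3)$ and without copies of $c_0$ must be finite-dimensional. The two lemmas below are convex versions of arguments of Fabian, Whitfield and Zizler \cite{FWZ} and of Deville \cite{D}; see also \cite[Chapter V]{DGZ}. What makes them decisive here is that, by Proposition \ref{heredity}, they can be applied to quotients.

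\begin{lem}\label{uniform}
Let $Y\neq\{0\}$ have $(A_3)$ and contain no copy of $c_0$. Then there are a $C^3$ convex function $\varphi:Y\to[0,\infty)$ and a number $M$ such that $\varphi(0)=0$, $\varphi(h)\geq1$ for $\|h\|\geq1$, and $\|D^i\varphi(h)\|\leq M$ for $\|h\|\leq2$ and $i=1,2,3$.
\end{lem}

\begin{proof}
Take a convex $g\in C^3(Y)$ with $|g-\|\cdot\||\leq1/2$. The set $U=\{g<1\}$ is bounded and contains $0$. Let $r(x)$ be the supremum of the numbers $\rho\leq1$ such that $D^3g$ is bounded on $B(x,\rho)$. The function $r$ is positive and $1$-Lipschitz. For a nonempty finite set $F$ put $\rho(F)=\frac13\min_Fr$.

Suppose that for every nonempty finite $F\subset U$ there is an $h$ with $\|h\|=\rho(F)$ and $(F+h)\cup(F-h)\subset U$. Starting from $F_0=\{0\}$, we get a sequence $(h_n)$ such that
$$
F_n=\Big\{\sum_{i\leq n}\pm h_i\Big\}\subset U,\qquad\|h_{n+1}\|=\rho(F_n).
$$
The signed sums are bounded and $Y$ contains no copy of $c_0$, so $\sum h_n$ converges unconditionally by the theorem of Bessaga and Pe\l czy\'nski \cite{BP1}. Then $\bigcup_nF_n$ is relatively compact, so $\inf_n\rho(F_n)>0$. This contradicts $h_n\to0$.

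Hence there is a nonempty finite $F\subset U$ such that, with $\rho=\rho(F)$, for every unit vector $h$ one of the numbers $g(x\pm\rho h)$, $x\in F$, is at least $1$. Let $\theta$ be a $C^\infty$ convex nondecreasing function which vanishes on $(-\infty,\max_Fg]$ and has $\theta(1)=1$. Define
$$
\varphi(h)=\sum_{x\in F}\big[\theta(g(x+\rho h))+\theta(g(x-\rho h))\big].
$$
This function is convex, vanishes at $0$, and is at least $1$ on the unit sphere, hence also outside it. The derivative bounds hold because $2\rho<r(x)$ for $x\in F$.
\end{proof}

\begin{lem}\label{cotype}
Let $Y$, $\varphi$, $M$ be as in Lemma \ref{uniform}. Let $2\leq q<3$ and $c>0$, and let $E$ be a nonzero closed subspace of $Y$ such that
\begin{equation}\label{lower}
\max_{\pm}\Big\|\sum_{i=1}^N\pm v_i\Big\|\geq cN^{1/q}
\end{equation}
for all $N$ and all unit vectors $v_1,\dots,v_N\in E$. Then $E$ is isomorphic to a Hilbert space, with a constant depending only on $M$, $c$ and $q$.
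\end{lem}

\begin{proof}
As $q<3$, we can fix $N$ so large that $t=2/(cN^{1/q})$ satisfies $t<1$ and $N(M+2)t^3<1$. We try to choose unit vectors $v_1,\dots,v_N\in E$ so that
$$
\varphi\leq n(M+2)t^3\quad\text{on }F_n=\Big\{t\sum_{i\leq n}\pm v_i\Big\},\qquad 0\leq n\leq N.
$$
This inequality places $F_n$ in the open unit ball. By \eqref{lower} it cannot hold for $n=N$. It does hold for $F_0=\{0\}$, so the process stops at some $n<N$. For that $n$ consider the quadratic form
$$
Q(v)=\sum_{x\in F_n}\big[D^2\varphi(x)(v,v)+(D\varphi(x)v)^2\big],
$$
all of whose terms are nonnegative. If $Q(v)\leq t^4$ for a unit vector $v\in E$, Taylor's formula gives
$$
\varphi(x\pm tv)\leq\varphi(x)+t^3+\tfrac12t^6+\tfrac16Mt^3\leq\varphi(x)+(M+2)t^3
$$
for $x\in F_n$, and the process could continue with $v_{n+1}=v$. Therefore
$$
t^4\|v\|^2\leq Q(v)\leq2^N(M+M^2)\|v\|^2\quad\text{for all }v\in E,
$$
and $\sqrt Q$ is the required Hilbert norm.
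\end{proof}

We will use the following classical facts.
\begin{enumerate}
\item[(a)] A Banach space which admits a $C^2$ bump function and contains no copy of $c_0$ is superreflexive, hence reflexive \cite{FWZ}.
\item[(b)] If $Y^*$ has type $p>1$, then $Y$ has cotype $q=p/(p-1)$. Cotype $q$ implies \eqref{lower}, and $\ell_q$ has cotype $q$ for $2\leq q<\infty$. See \cite{AK}.
\item[(c)] If $Z$ is infinite-dimensional and $p(Z)$ is the supremum of its types, then for every $s\in[p(Z),2]$ and every $n$ there is a subspace of $Z$ which is $2$-isomorphic to $\ell_s^n$ (Maurey and Pisier \cite{MP}).
\end{enumerate}

\begin{thm}\label{third}
If a Banach space $X$ has $(A_3)$, then every infinite-dimensional closed subspace of every quotient of $X$ contains a copy of $c_0$.
\end{thm}

\begin{proof}
Suppose that $Y$ is such a subspace and contains no copy of $c_0$. By Proposition \ref{heredity}, $Y$ has $(A_3)$. Composing the function of Lemma \ref{uniform} with a cutoff function gives a $C^3$ bump, so $Y$ is reflexive by (a).

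Assume first that $p(Y^*)>3/2$. Then $Y$ has cotype $q$ for some $q<3$, and Lemma \ref{cotype} shows that $Y$ is isomorphic to a Hilbert space. This contradicts Theorem \ref{hilbert}.

Assume now that $p(Y^*)\leq3/2$. The same is then true of every closed finite-codimensional subspace of $Y^*$, so by (c) each of them contains $2$-isomorphic copies of all the spaces $\ell_{5/3}^n$. We select such copies $E_n\subset Y^*$ by Mazur's method. Given $E_1,\dots,E_n$, there is a closed finite-codimensional subspace $W$ with $\|e\|\leq(1+2^{-n})\|e+w\|$ for all $e\in E_1+\dots+E_n$ and $w\in W$, and we take $E_{n+1}\subset W$. The $E_n$ then form a Schauder decomposition of their closed span $Z$, so they are uniformly complemented in $Z$. By duality, $Z^*$ contains subspaces uniformly isomorphic to $\ell_{5/2}^n$, $n\in\N$.

Since $Y$ is reflexive, $Z^*$ is a quotient of $Y$. Thus $Z^*$ has $(A_3)$ and, being reflexive, contains no copy of $c_0$. Apply Lemma \ref{uniform} to $Z^*$, and Lemma \ref{cotype} with $q=5/2$ to the subspaces just found. We conclude that the spaces $\ell_{5/2}^n$ are uniformly isomorphic to Hilbert spaces. This is false, as the Banach-Mazur distance from $\ell_{5/2}^n$ to $\ell_2^n$ is $n^{1/10}$.
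\end{proof}

\section{An estimate of the Szlenk index}

Our next obstruction also applies to spaces which are saturated with copies of $c_0$. For a weak$^*$ compact set $K\subset X^*$, let $s_\eps(K)$ be what remains of $K$ after removing all its relatively weak$^*$ open subsets of norm diameter less than $\eps$. We denote by $\Sz(X,\eps)$ the least integer $n$ with $s_\eps^n(B_{X^*})=\emptyset$, and put $\Sz(X,\eps)=\infty$ if there is none. This index is nonincreasing in $\eps$ and submultiplicative (see \cite{L}):
\begin{equation}\label{submult}
\Sz(X,\eps\eps')\leq\Sz(X,\eps)\,\Sz(X,\eps').
\end{equation}

We first replace the cone of Section 3 by a tree. Given positive integers $N_1,N_2,\dots$, let $T$ be the set of finite sequences $t$ of pairs $(j,n)\in\N\times\N$ such that $n_j(t)\leq N_j$ for all $j$. Here $n_j(t)$ is the number of terms of $t$ with first entry $j$. We write $s\preceq t$ if $s$ is an initial segment of $t$, and $t^\frown(j,n)$ for $t$ followed by $(j,n)$. The {\em label} of a nonempty $t$ is the first entry of its last term. The selection in the next proof is of the kind used by Johnson and Rosenthal \cite{JR}.

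\begin{lem}\label{tree}
Let $X$ be separable, with $\Sz(X,2^{-j})>N_j$ for all $j$. Then there are functionals $\zeta_t\in X^*$, $t\in T$, and vectors $u_s\in X$, $s\in T\setminus\{\emptyset\}$, such that $\|\zeta_t\|\leq4$, $\|u_s\|\leq8j^22^j$ if $s$ has label $j$, and
$$
\zeta_t(u_s)=\begin{cases}1&\text{if }s\preceq t,\\0&\text{otherwise.}\end{cases}
$$
\end{lem}

\begin{proof}
Put $K_j^n=s_{2^{-j}}^n(B_{X^*})$ and pick $z_j(\emptyset)\in K_j^{N_j}$ for each $j$. Enumerate $T\setminus\{\emptyset\}$ as $t_1,t_2,\dots$ so that each node comes after its predecessors. At step $m$, if $t=t_m$ has label $j$ and immediate predecessor $t^-$, we set $z_i(t)=z_i(t^-)$ for $i\neq j$, and we will choose
$$
z_j(t)\in K_j^{N_j-n_j(t)},\qquad d_m:=z_j(t)-z_j(t^-).
$$
We will also choose $y_1^m,\dots,y_m^m\in X$ with $d_l(y_i^m)=\delta_{li}$ for $l,i\leq m$.

The ball $B_{X^*}$ is weak$^*$ metrizable and $z_j(t^-)\in s_{2^{-j}}(K_j^{N_j-n_j(t)})$. So the possible values of $d_m$ include a weak$^*$ null sequence $(r_n)$ with $\|r_n\|>2^{-j}/3$. Let $E$ be the span of $d_1,\dots,d_{m-1}$, and let $\alpha=\liminf_n\dist(r_n,E)$. Along a subsequence, $\|r_n-\xi\|\to\alpha$ for some $\xi\in E$. Weak$^*$ lower semicontinuity of the norm gives $\|\xi\|\leq\alpha$, whence $2\alpha\geq2^{-j}/3$.

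Now $\dist(r_n,E)$ is the norm of the restriction of $r_n$ to $\bigcap_{l<m}\ker d_l$. Taking $d_m=r_n$ with $n$ large, we therefore find $y_m^m$ in that subspace with
$$
d_m(y_m^m)=1,\qquad\|y_m^m\|\leq7\cdot2^j,\qquad|d_m(y_i^{m-1})|\leq2^{-m-j}/7\quad(i<m).
$$
For $i<m$ put $y_i^m=y_i^{m-1}-d_m(y_i^{m-1})y_m^m$. This completes step $m$.

Since $\|y_i^m-y_i^{m-1}\|\leq2^{-m}$, the limits $y_i=\lim_my_i^m$ exist. They satisfy $d_l(y_i)=\delta_{li}$ for all $l,i$, and $\|y_i\|\leq8\cdot2^j$ if $t_i$ has label $j$. It remains to set
$$
u_{t_i}=j^2y_i\quad\text{if $t_i$ has label $j$},\qquad\zeta_t=\sum_jj^{-2}\big(z_j(t)-z_j(\emptyset)\big).
$$
Indeed $\|\zeta_t\|\leq2\sum j^{-2}\leq4$, and $\zeta_t$ is the sum, over all $t_m\preceq t$, of $d_m$ divided by the square of the label of $t_m$.
\end{proof}

\begin{thm}\label{szlenk}
Let $X$ be a separable Banach space with $(A_k)$, $2\leq k<\infty$. Then for every $q>k/(k-1)$ there is a constant $C$ such that $\Sz(X,\eps)\leq C\eps^{-q}$ for all $\eps\in(0,1)$.
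\end{thm}

\begin{proof}
If $\Sz(X,\eps_0)\leq\eps_0^{-q}$ for one $\eps_0\in(0,1)$, then \eqref{submult} gives the result with $C=\eps_0^{-q}$. So let us assume that $\Sz(X,2^{-j})>N_j:=\lfloor2^{jq}\rfloor$ for all $j$, and seek a contradiction. Take $\zeta_t$ and $u_s$ from Lemma \ref{tree}, and define
$$
f(x)=\sup_{t\in T}\zeta_t(x).
$$
This function is convex and Lipschitz, and $f(bu_s)=b$ for $b\geq0$. Put
$$
\tau_j=\frac{j+1}{N_j},\qquad w_j=\frac12+\frac1j,\qquad c(t)=\sum_j\frac{n_j(t)}{N_j}.
$$
Note that if $c(t)<1$ then $t^\frown(j,n)\in T$ for all $j$ and $n$. Fix $j_0\geq2$ with $3\sum_{j\geq j_0}\tau_j<1$, and a convex $g\in C^k(X)$ with $|g-f|\leq\tau_{j_0}/2$.

Call $v\in X$ {\em positive} if $\zeta_t(v)\geq0$ for all $t$. By Lemma \ref{mono}, $g(x+v)\geq g(x)$ for all $x$ and all positive $v$. The vectors $u_s$ are positive. So is $u_s-u_{t_1}-\dots-u_{t_m}$ whenever $t_1,\dots,t_m\succeq s$ are pairwise incomparable. It follows that the quantity
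$$
\Psi(x,w,t)=\sup_{b\geq0}\{g(x)+wb-g(x+bu_t)\}\in[0,\infty],\qquad t\neq\emptyset,
$$
is nondecreasing in $t$ for the order $\preceq$. It is also nondecreasing in $w$.

We will find a convergent sequence of points at which $\Psi$ is very small, so that $g$ has to bend very sharply near its limit. The iteration is modelled on the proof of the variational principle of Borwein and Preiss \cite{BoP}.

\medskip

\noindent{\em Step 1.} We construct $x_j\in X$ and nonempty $s_j\in T$, for $j\geq j_0$, such that
\begin{equation}\label{induction}
\Psi(x_j,w_j,t)\leq\tau_j+j\,(c(t)-c(s_j))\quad\text{for all }t\succeq s_j,
\end{equation}
and $c(s_j)\leq\tau_{j_0}+2\sum_{j_0\leq i<j}\tau_i$.

Start with $x_{j_0}=0$ and the one-term sequence $s_{j_0}=((j_0,1))$. Then \eqref{induction} holds because $f(bu_t)=b$, $w_{j_0}\leq1$ and $|g-f|\leq\tau_{j_0}/2$.

Given $x_j$ and $s_j$, consider for $t\succeq s_j$ the function
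$$
\Phi(t)=\Psi(x_j,w_{j+1},t)-(j+1)(c(t)-c(s_j)).
$$
We have $\Phi(s_j)\geq0$ and, by \eqref{induction}, $\Phi(t)\leq\tau_j-(c(t)-c(s_j))$. Choose $t^*\succeq s_j$ with $\Phi(t^*)\geq0$ and $\Phi(t^*)\geq\sup\Phi-1/N_{j+1}$. Then $c(t^*)\leq c(s_j)+\tau_j<1$, so we may define
$$
s=s_{j+1}=(t^*)^\frown(j+1,1).
$$
It satisfies $c(s)\leq c(s_j)+2\tau_j$. By the monotonicity of $\Psi$,
$$
\Phi(s)\geq\Phi(t^*)-\frac{j+1}{N_{j+1}}\geq\sup\Phi-\tau_{j+1}.
$$
Consequently, for $t\succeq s$,
\begin{equation}\label{nearmax}
\Psi(x_j,w_{j+1},t)-\Psi(x_j,w_{j+1},s)\leq\tau_{j+1}+(j+1)(c(t)-c(s)).
\end{equation}

By \eqref{induction} we have $\Psi(x_j,w_j,s)\leq(2j+1)\tau_j$. Hence, for $b\geq0$,
$$
g(x_j)+w_{j+1}b-g(x_j+bu_s)\leq(2j+1)\tau_j-\frac{b}{j(j+1)}.
$$
The left side is continuous and vanishes at $b=0$. So it attains its maximum $\Psi(x_j,w_{j+1},s)$ at some $b=a$ with $0\leq a\leq j(j+1)(2j+1)\tau_j$. Put $x_{j+1}=x_j+au_s$. Then
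$$
g(x_{j+1})=g(x_j)+w_{j+1}a-\Psi(x_j,w_{j+1},s).
$$
On the other hand, for $t\succeq s$ and $b\geq0$, the positivity of $u_s-u_t$ gives
$$
g(x_{j+1}+bu_t)\geq g(x_j+(a+b)u_t)\geq g(x_j)+w_{j+1}(a+b)-\Psi(x_j,w_{j+1},t).
$$
Subtracting, we see that $\Psi(x_{j+1},w_{j+1},t)$ is at most the left side of \eqref{nearmax}. This proves \eqref{induction} for $j+1$.

Finally,
$$
\|x_{j+1}-x_j\|\leq8a(j+1)^22^{j+1}=O(j^62^{j(1-q)}).
$$
As $q>1$, the sequence $(x_j)$ converges to some $x\in X$.

\medskip

\noindent{\em Step 2.} Let $B$ be a ball centered at $x$ on which $\|D^kg\|\leq M$. For a given $j$ put $t_n=s_j^\frown(j,n)$ and $h_n=6\tau_ju_{t_n}$. Then $\|h_n\|\leq\delta_j:=48j^22^j\tau_j$, and $\delta_j\to0$. We take $j$ so large that $x_j+\sigma h_n\in B$ for all $n$ and all $|\sigma|\leq k$. Write
$$
\phi_n(\sigma)=g(x_j+\sigma h_n)-g(x_j).
$$
By \eqref{induction}, $\Psi(x_j,w_j,t_n)\leq2\tau_j$, and therefore
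$$
\phi_n(1)\geq6\tau_jw_j-2\tau_j\geq\tau_j .
$$

The nodes $t_n$ are pairwise incomparable extensions of $s_j$. So the numbers $Dg(x_j)u_{t_n}$ are nonnegative and their sum is at most $Dg(x_j)u_{s_j}$. In particular $\phi_n'(0)\to0$. For $\sigma\leq0$, convexity and monotonicity give $\sigma\phi_n'(0)\leq\phi_n(\sigma)\leq0$, so $\phi_n(\sigma)\to0$ as $n\to\infty$. The mean value theorem for $k$-th differences yields
$$
\Big|\sum_{i=0}^k(-1)^i\binom ki\phi_n(1-i)\Big|\leq M\delta_j^k .
$$
All the terms with $i\geq1$ tend to $0$, and so $\tau_j\leq M\delta_j^k$. That is,
$$
1\leq M(48j^22^j)^k\tau_j^{k-1}=O\big(j^{3k}2^{j(k-q(k-1))}\big)
$$
for all large $j$. This is impossible, because $q(k-1)>k$.
\end{proof}

\section{Which spaces allow smoother regularizations?}

We begin with $\ell_p$, $p>2$. Inf-convolution with the $p$-th power of the norm makes second differences small in the directions of remote coordinates. An integral convolution then takes care of the finitely many remaining ones. Convolution in infinitely many variables is a known way of producing second G\^ateaux derivatives, see \cite{FWZ}. It is the first operation that allows us to obtain a continuous Fr\'echet derivative.

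We write $\Delta_hF(x)=F(x+h)+F(x-h)-2F(x)$. The following estimate is standard.

\begin{lem}\label{second}
Let $F$ be a continuous convex function on a Banach space, and suppose that $\Delta_vF(x)\leq\eta\|v\|^2$ whenever $\|v\|\leq\delta$. Then $F$ is differentiable at $x$. If $2\|w\|\leq\delta$ and $F$ is also differentiable at $x+w$, then $\|DF(x+w)-DF(x)\|\leq4\eta\|w\|$.
\end{lem}

\begin{proof}
Let $\zeta$ be a subgradient of $F$ at $x$, and let $\omega(v)=F(x+v)-F(x)-\zeta(v)$. Then $0\leq\omega(v)\leq\Delta_vF(x)$, which gives the first assertion. If $\|v\|=\|w\|$, convexity gives $D\omega(w)v\leq\omega(w+v)-\omega(w)\leq4\eta\|w\|^2$, and the second follows.
\end{proof}

\begin{thm}\label{lp}
For $2<p<\infty$ the space $\ell_p$ has $(A_2)$.
\end{thm}

\begin{proof}
Let $f$ be convex and $L$-Lipschitz, and let $\eps>0$. For $\lambda>L$ define
$$
F(x)=\inf_{u\in\ell_p}\{f(x-u)+\lambda\|u\|^p\}.
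$$
This function is convex and $L$-Lipschitz, and $0\leq f-F\leq\sup_{s\geq0}(Ls-\lambda s^p)$. Fix $\lambda$ so large that $f-F\leq\eps$.

By reflexivity and strict convexity, the infimum is attained at a unique point $u(x)$. Comparison with $u=0$ shows that $\|u(x)\|\leq1$. Use $\frac12(u(x)+u(y))$ as a competitor for $F(x)$. Clarkson's inequality gives
$$
F(x)\leq\frac{F(x)+F(y)+L\|x-y\|}{2}-\lambda\Big\|\frac{u(x)-u(y)}2\Big\|^p .
$$
Thus $\lambda\|u(x)-u(y)\|^p\leq2^pL\|x-y\|$, and $u$ is uniformly continuous.

Let $R_N$ be the projection which deletes the first $N$ coordinates, $N\geq0$. For real $a,b$ we have
$$
|a+b|^p+|a-b|^p-2|a|^p\leq p(p-1)(|a|+|b|)^{p-2}b^2 .
$$
Using $u(x)\pm h$ as competitors for $F(x\pm h)$, and then H\"older's inequality, we get
\begin{equation}\label{tail}
\Delta_hF(x)\leq\lambda p(p-1)\big(\|R_Nu(x)\|+\|h\|\big)^{p-2}\|h\|^2\quad\text{if }h=R_Nh .
\end{equation}
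The case $N=0$ and Lemma \ref{second} show that $F$ has a Lipschitz derivative.

Let $\rho_n$ be a $C^\infty$ probability density supported in $I_n=[-2^{-n}\eps,2^{-n}\eps]$. Let $\mu$ be the product of the measures $\rho_n(s)\,ds$ on the compact set $K=\prod_nI_n\subset\ell_p$, and put
$$
g(x)=\int_KF(x+z)\,d\mu(z).
$$
Then $g$ is convex, $|g-f|\leq(1+L)\eps$, and $Dg(x)=\int DF(x+z)\,d\mu(z)$. We will show that $g$ is $C^2$.

Let $\nu_n$ be the finite signed measure obtained from $\mu$ by replacing $\rho_n$ with $-\rho_n'$. The map $G_n(x)=\int DF(x+z)\,d\nu_n(z)$ is Lipschitz from $\ell_p$ to $\ell_p^*$. A translation in the $n$-th variable of integration shows that $\partial_ng(x)=\int F(x+z)\,d\nu_n(z)$ and that
\begin{equation}\label{partials}
D(\partial_ng)=G_n=\partial_n(Dg),
\end{equation}
where $\partial_n$ is the derivative along the $n$-th coordinate.

Fix $x\in\ell_p$ and $\eta>0$, and choose $\delta>0$ with $\lambda p(p-1)(3\delta)^{p-2}\leq\eta$. The set $u(x+K)$ is compact and $u$ is uniformly continuous. So there is an $N$ such that $R=R_N$ satisfies $\|Ru(y+z)\|\leq2\delta$ for all $z\in K$ and all $y$ near $x$. By \eqref{tail}, for such $y$,
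\begin{equation}\label{smalltail}
\Delta_vg(y)\leq\eta\|v\|^2\quad\text{if }v=Rv\text{ and }\|v\|\leq\delta .
\end{equation}
Let $e_n^*$ be the coordinate functionals. For $y$ and $y+h$ near $x$, write $Dg(y+h)-Dg(y)$ as the sum of the three terms
\begin{gather*}
Dg(y+h)-Dg(y+Rh),\qquad\sum_{n\leq N}\big(\partial_ng(y+Rh)-\partial_ng(y)\big)e_n^*,\\
\big(Dg(y+Rh)-Dg(y)\big)\circ R .
\end{gather*}
The third has norm at most $4\eta\|h\|$, by \eqref{smalltail} and Lemma \ref{second} applied to $g(y+\cdot)$ on the range of $R$. By \eqref{partials}, the sum of the first two differs from
$$
A_\eta h:=\sum_{n\leq N}e_n^*(h)\,G_n(x)+\sum_{n\leq N}G_n(x)(Rh)\,e_n^*
$$
by at most $\eta\|h\|$, provided that $y$ and $y+h$ are close enough to $x$.

So for every $\eta>0$ there is a bounded operator $A_\eta$ such that $Dg-A_\eta$ is $5\eta$-Lipschitz near $x$. Then $\|A_\eta-A_{\eta'}\|\leq5(\eta+\eta')$, so $A_\eta$ converges as $\eta\to0$, and its limit is the derivative of $Dg$ at $x$. As $x$ is arbitrary, $D^2g$ exists everywhere. Moreover $\|D^2g(y)-A_\eta\|\leq5\eta$ for $y$ near $x$, so $D^2g$ is continuous at $x$.
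\end{proof}

On $c_0$ we use the inf-convolution with the indicator function of a small ball, written in dual form.

\begin{thm}\label{c0}
The space $c_0$ has $(A_\infty)$, and hence so does every Banach space isomorphic to a closed subspace of $c_0$.
\end{thm}

\begin{proof}
Let $f:c_0\to\R$ be convex and $L$-Lipschitz. Its conjugate $f^*(\zeta)=\sup_x\{\zeta(x)-f(x)\}$ is weak$^*$ lower semicontinuous on $\ell_1$ and is infinite for $\|\zeta\|>L$, and $f(x)=\sup_\zeta\{\zeta(x)-f^*(\zeta)\}$. For $\delta>0$ put
$$
a_\zeta(x)=\sum_n(\zeta_nx_n-\delta|\zeta_n|)-f^*(\zeta),\qquad F(x)=\sup_\zeta a_\zeta(x).
$$
Then $f-\delta L\leq F\leq f$. It is enough to check the hypothesis of Lemma \ref{gluing} for $F$ and the open sets
$$
V_j=\Big\{x\in c_0:\ \|x\|<j,\ \sup_{n>j}|x_n|<\delta\Big\},
$$
which increase and cover $c_0$.

Fix $j$ and $\eta>0$. On $V_j$ the function $F$ is bounded below and $a_\zeta\leq Lj-f^*(\zeta)$. So there is an $r$ such that, for $x\in V_j$, the supremum defining $F(x)$ may be taken over the weak$^*$ compact set $K=\{f^*\leq r\}$. For each $\xi\in K$ choose $m\geq j$ with $2\delta\sum_{n>m}|\xi_n|<\eta$, and let
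$$
W_\xi=\Big\{\zeta\in K:\ (j+\delta)\sum_{n\leq m}|\zeta_n-\xi_n|<\eta,\ \ f^*(\zeta)>f^*(\xi)-\eta\Big\}.
$$
This is a relatively weak$^*$ open neighborhood of $\xi$.

Let $\zeta\in W_\xi$ and $x\in V_j$. The terms of $a_\zeta(x)$ with $n>m$ are nonpositive, while those of $a_\xi(x)$ add up to more than $-\eta$. The two sums over $n\leq m$ differ by less than $\eta$. Hence $a_\zeta(x)\leq a_\xi(x)+3\eta$.

Cover $K$ by finitely many sets $W_{\xi^1},\dots,W_{\xi^l}$. Then $\max_ia_{\xi^i}\leq F$ on $c_0$ and $\max_ia_{\xi^i}\geq F-3\eta$ on $V_j$. For small $\sigma>0$, the $C^\infty$ convex function
$$
h=\sigma\log\Big(\frac1l\sum_{i=1}^l\exp(a_{\xi^i}/\sigma)\Big)
$$
satisfies $h\leq F$ on $c_0$ and $h\geq F-4\eta$ on $V_j$, as required. The last assertion follows from Proposition \ref{heredity}.
\end{proof}

\section{Some applications}

By Theorem \ref{AMthm}, the results of the preceding section extend to functions which are not Lipschitz.

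\begin{cor}
Every continuous convex function on an open convex subset $U$ of $c_0$ (respectively, of $\ell_p$ with $2<p<\infty$) is a uniform limit on $U$ of $C^\infty$ (respectively, $C^2$) convex functions.
\end{cor}

We can now justify the table in the introduction. A compact space $K$ has {\em finite height} if its Cantor-Bendixson derivative $K^{(n)}$ is empty for some integer $n$.

\begin{cor}\label{table}
Let $K$ be an infinite compact metric space.
\begin{enumerate}
\item The spaces $\ell_1$, $L_1[0,1]$, and $C(K)$ with $K$ uncountable, fail $(A_1)$.
\item The spaces $\ell_p$ with $1<p\leq2$, $L_p[0,1]$ with $1<p<\infty$, and $C(K)$ with $K$ countable of infinite height, have $(A_1)$ but not $(A_2)$.
\item The spaces $\ell_p$ with $2<p<\infty$ have $(A_2)$ but not $(A_3)$.
\item The spaces $c_0$, and $C(K)$ with $K$ of finite height, have $(A_\infty)$.
\end{enumerate}
\end{cor}

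\begin{proof}
The assertions about $(A_1)$ are contained in Theorem \ref{AMthm}, since the spaces in (1) have nonseparable duals and those in (2) have separable duals.

A space with $(A_2)$ has a $C^2$ bump function, obtained from an approximation of the norm. It is classical that $\ell_p$ has none if $1<p<2$, see \cite[Chapter V]{DGZ}. The space $\ell_2$ fails $(A_2)$ by Theorem \ref{hilbert}. So does $L_p[0,1]$, which contains a copy of $\ell_2$. If $a\in K^{(n)}$, induction on $n$ shows that the Dirac measure at $a$ belongs to $s_{1/2}^n(B_{C(K)^*})$. So $\Sz(C(K),1/2)=\infty$ when $K$ has infinite height, and Theorem \ref{szlenk} completes the proof of (2).

Part (3) follows from Theorems \ref{lp} and \ref{third}. Part (4) follows from Theorem \ref{c0}, because $C(K)$ is isomorphic to $c_0$ when $K$ has finite height \cite{BP2}.
\end{proof}

Let us turn to manifolds. We say that a Cartan-Hadamard manifold $M$ {\em contains an infinite-dimensional flat} if there is a smooth distance-preserving map $\iota:\ell_2\to M$. Examples are the infinite-dimensional Hilbert spaces and their products with arbitrary Cartan-Hadamard manifolds. By a {\em $C^k$ convex body} we mean a closed convex set with nonempty interior whose boundary is a $C^k$ submanifold of codimension one. According to \cite{AF}, for every nonempty closed convex $C\subset M$ and every $r>0$ there is a $C^1$ convex body between $C$ and $\{d(\cdot,C)\leq r\}$.

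\begin{cor}\label{manifolds}
Let $M$ be a Cartan-Hadamard manifold containing an infinite-dimensional flat. Then there is a nonempty closed convex set $C\subset M$ such that:
\begin{enumerate}
\item no $C^2$ convex function on $M$ is at finite uniform distance from $d(\cdot,C)$;
\item for no $r>0$ is there a $C^2$ convex body $D$ with $C\subseteq D\subseteq\{d(\cdot,C)\leq r\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $P$ and $f$ be as in \eqref{example}, with $H=\ell_2$. The map $\iota$ takes lines to geodesics, so $\iota(-P)$ is closed and convex. The distance to this set is convex \cite{AF}, and hence
$$
C=\{y\in M:d(y,\iota(-P))\leq1\}
$$
is closed and convex. We have $f(x)-1\leq d(\iota(x),C)\leq f(x)$. Thus (1) follows by composing with $\iota$ and applying Theorem \ref{hilbert}.

Suppose that $D$ is as in (2). The closed convex set $\iota^{-1}(D)$ contains $-P$ and the unit ball, and its points in $P$ have norm at most $r+1$. Its Minkowski functional $\mu$ is therefore continuous and sublinear, and
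$$
\mu\leq f\ \text{ on }\ell_2,\qquad\mu(x)\geq\frac{\|x\|}{r+1}\ \text{ for }x\in P.
$$

We claim that $\mu$ is $C^2$ near any point $x_0$ with $\mu(x_0)>0$. For $x$ near $x_0$ we have $\iota(x/\mu(x))\in\partial D$. Near $y=\iota(x_0/\mu(x_0))$, choose a $C^2$ function $\psi$ with $d\psi(y)\neq0$ such that, locally, $\partial D=\{\psi=0\}$ and $D\subseteq\{\psi\leq0\}$. If $\exp_y(w)$ is an interior point of $D$, then $d\psi(y)w\leq0$ by convexity. Such vectors $w$ form an open set, so in fact $d\psi(y)w<0$. This applies to the geodesic $s\mapsto\iota((1-s)x_0/\mu(x_0))$, which ends at the interior point $\iota(0)$. So the implicit function theorem applies to the equation $\psi(\iota(x/\mu))=0$, and the claim follows.

Now let $\theta$ be a $C^\infty$ convex nondecreasing function which vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Then $g=\theta\circ\mu$ is $C^2$ and convex, $g\leq f$, and $g(x)\to\infty$ as $\|x\|\to\infty$ in $P$. This contradicts \eqref{flatcone}.
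\end{proof}

\begin{rem}
{\em Our conditions do not characterize $(A_\infty)$ among all separable spaces. By Theorems \ref{third} and \ref{szlenk}, a separable space with $(A_\infty)$ resembles $c_0$ in two ways: all infinite-dimensional closed subspaces of its quotients contain $c_0$, and $\Sz(X,\eps)=O(\eps^{-q})$ for every $q>1$. We do not know whether it must embed into $c_0$, nor whether $(A_3)$ implies $(A_\infty)$.}
\end{rem}

\end{document}
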